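\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dv}{div}

\title{AG codes are friends of list decoding with erasures:\\
\Large Near the generalized Singleton bound, only errors force exponential alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rate $R$ code that is list-of-$L$ decodable from a fraction $\eta$ of erasures together with a fraction $\rho$ of errors must satisfy $R+\eta+\frac{L+1}{L}\rho\le 1+o(1)$. Without erasures, Alrabiah, Guruswami and Li showed that for fixed $R$ and $L\ge2$, coming within $\eps$ of this generalized Singleton bound takes an alphabet of size $2^{\Theta(1/\eps)}$, which is what random codes need. We determine what happens with erasures. For every fixed $L\ge2$, whenever $\eps\ge1/n$ is small compared with $R$ and $1-R$, the least alphabet size of a length $n$ code within $\eps$ of the bound is
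\[
(1/\mu)^{\Theta_L(\mu/\eps)},\qquad\text{where }\mu=\max\{\eps,\min(\rho,R)\}.
\]
The lower bound holds for all codes, and the upper bound is attained by algebraic-geometry (AG) codes. At a fixed rate, alphabets of size polynomial in $1/\eps$ therefore suffice exactly when $\rho=O(\eps)$. This range includes decoding well beyond the Johnson radius, and random linear codes need exponential alphabets throughout it.

We also give explicit codes, for infinitely many lengths, over alphabets of size $(L/\eps)^{O(L^2(1+\rho/\eps))}$. For fixed parameters they can be constructed and list-of-$L$ decoded in deterministic polynomial time.
\end{abstract}

\section{Introduction}

By the Singleton bound \cite{Sin64}, a code of length $n$ and dimension $k$ can uniquely correct $s$ erasures together with $t$ errors only if $s+2t\le n-k$. A list of size $L$ lowers the price of an error from $2$ to $\frac{L+1}{L}$. Call $C\subseteq[q]^n$ \emph{$(s,t,L)$-list-decodable} if, for every set $Z$ of $n-s$ coordinates and every $y\in[q]^Z$, at most $L$ codewords differ from $y$ in $t$ or fewer coordinates of $Z$. If such a code has $q^k$ codewords, then the generalized Singleton bound \cite{ST20}, applied on $Z$, says that the \emph{gap}
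\begin{equation}\label{eq:gap}
\sigma:=n-k-s-\left\lceil\tfrac{L+1}{L}\,t\right\rceil
\end{equation}
is at least $-O_L(1)$.

For $L=1$, algebraic-geometry (AG) codes achieve gap $\eps n$ over alphabets of size $O(1/\eps^2)$, however the noise is divided between errors and erasures \cite{TVZ82,GS96}. For $L\ge2$ and no erasures, the situation is very different.

\begin{theorem}[\cite{AGL24}]\label{thm:agl}
Fix $L\ge2$ and $R\in(0,1)$, and let $n\ge\Omega_{L,R}(1/\eps)$. A rate $R$ code that is list-of-$L$ decodable from a fraction $\frac{L}{L+1}(1-R-\eps)$ of errors has alphabet size $2^{\Omega_{L,R}(1/\eps)}$.
\end{theorem}

Random codes match this up to the constant in the exponent. We ask whether erasures also pay the exponential price. One might expect that they do, since the code has to be nearly optimal on each of exponentially many sets $Z$. Our main result shows that they do not, and determines the alphabet size up to a constant factor in the exponent.

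\begin{theorem}\label{thm:main}
For every $L\ge2$ there is a $c_L>0$ such that the following holds. Let $n,k\ge1$ and $s,t\ge0$ be integers with gap $\sigma\ge0$. Put
\[
R=\frac kn,\qquad\rho=\frac tn,\qquad\eps=\frac{\sigma+1}{n},\qquad\mu=\max\{\eps,\min(\rho,R)\},
\]
and suppose that $\eps\le c_L\min(R,1-R)$. Then the least $q\ge2$ for which there is an $(s,t,L)$-list-decodable code in $[q]^n$ with at least $q^k$ codewords satisfies
\[
\log q=\Theta_L\!\left(\frac{\mu}{\eps}\log\frac1\mu\right).
\]
The upper bound is attained by linear AG codes.
\end{theorem}

The implied constants depend only on $L$. For constant $\rho$ and $R$ we recover Theorem~\ref{thm:agl}. For $t=0$ we recover the polynomial alphabets of AG codes. At a fixed rate, polynomial alphabets suffice if and only if $\rho=O(\eps)$. For $\sigma=0$ and $1\le t\le k$, the least alphabet size is $\binom nt^{\Theta_L(1)}$, however many erasures there are.

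As an example, fix $R$, take $L=2$ and $\rho=100\eps$, and let $\eps$ be small and $n$ large. About $151\eps n$ symbols of redundancy survive the erasures. Unique decoding then corrects at most about $75.5\eps n$ errors. Decoding up to the Johnson radius \cite{GS99} gains only a factor $1+O_R(\eps)$, because the punctured code has relative distance $O_R(\eps)$. Theorem~\ref{thm:main} corrects $100\eps n$ errors, within one percent of the limit, over an alphabet of size $\mathrm{poly}(1/\eps)$.

\begin{remark}
Random linear codes do not have this property. An $(s,t,L)$-list-decodable linear code over $\F_q$ with $q>L$ has no nonzero codeword with $k+\sigma+L$ zeros, since $L+1$ multiples of it would form a bad list (Lemma~\ref{lem:complete}). So its relative distance is at least $1-R-\eps-L/n$. Random linear codes lie on the Gilbert--Varshamov bound with high probability. For fixed $R$, small fixed $\eps$ and large $n$, they therefore need $q\ge2^{\Omega_R(1/\eps)}$, whatever the value of $\rho$.
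\end{remark}

The codes in Theorem~\ref{thm:main} have random evaluation points. Our second result is explicit and algorithmic.

\begin{theorem}\label{thm:explicit}
Fix $L\ge2$ and rationals $R,\eps>0$ and $\rho,\eta\ge0$ with $R+\eta+\frac{L+1}{L}\rho+\eps=1$. For infinitely many $n$ there is an $(\lfloor\eta n\rfloor,\lfloor\rho n\rfloor,L)$-list-decodable code of length $n$ and rate at least $R$ over an alphabet of size
\[
(L/\eps)^{O(L^2(1+\rho/\eps))}.
\]
The code is linear over a subfield of the alphabet. It can be constructed, encoded and list-decoded deterministically in time polynomial in $n$.
\end{theorem}

For fixed $L$ and $R$, this is optimal up to a constant factor in the exponent whenever $\rho\le\eps^{\Omega(1)}$. In particular it covers the whole range in which polynomial alphabets are possible.

Earlier work shows that randomly punctured Reed--Solomon and AG codes approach the generalized Singleton bound \cite{BGM23,GZ23,AGL23,BDGZ23,YZ26}. So do explicit folded Reed--Solomon and multiplicity codes \cite{CZ25} and expander-based codes \cite{JMST25}. Explicit AG codes achieve list-decoding capacity \cite{XYZ26}. The average-radius guarantees among these results also cover erasures, but their alphabet bounds at constant rate are at least exponential in $1/\eps$. List decoding of AG codes from erasures alone is studied in \cite{DJX14}. We know of no earlier work on how the alphabet size depends on the division of the noise into errors and erasures.

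\section{Preliminaries}

Logarithms are base $2$. Throughout, $L\ge2$, and $\sigma\ge0$ is given by \eqref{eq:gap}. Since $t+k\le n$, we have $\mu\le1/2$ in Theorem~\ref{thm:main} once $c_L\le1$.

\paragraph{Hypergraphs.}
A hypergraph on $U$ is a tuple $(E_i)_{i\in S}$ of subsets of $U$. Its \emph{weight} is $\sum_i\max(|E_i|-1,0)$. It is \emph{$\kappa$-weakly-partition-connected} if, for every partition of $U$ into $\ell+1$ nonempty parts,
\[
\sum_{i\in S}\max\bigl(\#\{\text{parts that meet }E_i\}-1,\,0\bigr)\ge\kappa\ell .
\]

\begin{lemma}[{\cite[Lemma 2.4]{AGL23}}]\label{lem:wpc}
Let $\kappa\ge1$ be an integer and $|U_0|\ge2$. If a hypergraph $(E_i)$ on $U_0$ has weight at least $\kappa(|U_0|-1)$, then $(E_i\cap U)$ is $\kappa$-weakly-partition-connected for some $U\subseteq U_0$ with $|U|\ge2$.
\end{lemma}

\begin{theorem}[{\cite{BGM23}; see \cite[Theorem 2.11]{AGL23}}]\label{thm:generic}
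Let $\F$ be a finite field and $\kappa,\ell\ge1$. Let $(E_i)_{i\in S}$ be a $\kappa$-weakly-partition-connected hypergraph on $\{0,\dots,\ell\}$. Suppose that $f_0=0,f_1,\dots,f_\ell$ are polynomials of degree less than $\kappa$ over the rational function field $\F(X_i:i\in S)$, and that $f_j(X_i)=f_{j'}(X_i)$ whenever $j,j'\in E_i$. Then every $f_j$ is zero.
\end{theorem}

\paragraph{AG codes.}
We follow \cite{Sti09}. Let $F$ be a function field over a finite field $\F$, and let the integer $g$ be an \emph{upper bound} on its genus. We write $v_P$ for the valuation at a place $P$. The Riemann--Roch space of a divisor $D$ satisfies $\dim\cL(D)\ge\deg D+1-g$.

Given distinct rational places $P_\infty,P_1,\dots,P_n$ and an integer $m\ge1$, put
\[
G=(mk+g-1)P_\infty,\qquad C_m=\bigl\{(f\bmod P_1^m,\dots,f\bmod P_n^m):f\in\cL(G)\bigr\}.
\]
We always assume $g\le m\sigma$. Then $\deg G<mn$, so the encoding is injective. The code has alphabet size $q=|\F|^m$ and at least $q^k$ codewords. The code $C_1$ is an ordinary AG code, and $C_m$ is its multiplicity version \cite{RT97}.

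\begin{fact}[\cite{GS96,GS05}]\label{fact:tower}
Let $r$ be a prime power and $\F=\F_{r^2}$. Put $F_0=\F(x_0)$ and $F_{j+1}=F_j(x_{j+1})$, where $x_{j+1}^r+x_{j+1}=x_j^r/(x_j^{r-1}+1)$.
\begin{enumerate}
\item Each $F_{j+1}/F_j$ is an abelian extension of degree $r$, and $F_j$ has genus at most $r^{j+1}$.
\item The pole of $x_0$ is totally ramified in $F_j$. The $r^2-r$ places $x_0=\alpha$ with $\alpha\in\F$ and $\alpha^r+\alpha\ne0$ split completely.
\item The extension $F_j/F_0$ ramifies only above the pole of $x_0$ and the zeros of $x_0^r+x_0$. A place of ramification index $e$ has different exponent $2e-2$.
\end{enumerate}
\end{fact}

\section{Technical overview}

\subsection{Comparison to earlier work}

\begin{enumerate}
\item \textbf{Cancelling common zeros.}
Existing analyses of random puncturing \cite{GZ23,AGL23,BDGZ23} take a union bound over $2^{\Theta_L(n)}$ agreement patterns. When $t$ is small, most coordinates are either erased or correct for the entire list, and most of the union bound is spent on recording which is which. In an AG code we can divide out the common zeros, after which only their number matters. This operation is familiar for Reed--Solomon codes, and is dual to Forney's treatment of erasures \cite{For65}. We show that on a curve it costs only $O(g)$ in the gap. We then apply the point-by-point exposure argument of \cite{GZ23} to the remaining $O_L(\mu n)$ coordinates.

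\item \textbf{A lower bound that survives small $\rho$.}
One can puncture the erasures and apply Theorem~\ref{thm:agl}. However, at a fixed rate the set family in its proof has only $2^{O(\rho^Ln)}$ members, and we need $2^{\Omega(\rho n\log(1/\rho))}$. We keep the pigeonhole argument of \cite{AGL24}, which builds on \cite{BDG22}. We replace the passage to a subcode of large minimum distance (see also \cite{GST22}) by the removal of pairs that are close \emph{relative to the set family}. In the main case of the proof, this also makes the constant polynomial in $1/L$, where it was exponentially small in $L$.

\item \textbf{Explicit codes.}
Wronskians \cite{GK16} and a partition of the list along a flag give optimal list sizes for multiplicity codes \cite{CZ25}. After cancellation, the loss in that argument is proportional to $t$ instead of $k$. Wronskians for multiplicity AG codes also appear in \cite{Liu26}. In fixed characteristic $p$ they can vanish identically, so we work over the subfield of $p$-th powers and discard a few degenerate coordinates. A similar discarding step is used in \cite{XYZ26}. Our decoder adapts the linear-algebraic method of \cite{GW13} so that its loss is also proportional to $t$, and prunes the solutions using \cite{GR22}.
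\end{enumerate}

\subsection{Warmup: list size two on the line}

The following special case shows why the erasures drop out.

\begin{proposition}
Let $L=2$, let $m\ge1$ satisfy $2m\sigma\ge3t$, and let $p>mn$ be prime. Encode a polynomial $f\in\F_p[X]$ of degree less than $mk$ as $(f\bmod(X-i)^m)_{i\in[n]}$. This code is $(s,t,2)$-list-decodable.
\end{proposition}

\begin{proof}
Suppose that $f_0,f_1,f_2$ form a bad list. Let $T$ be the set of unerased coordinates where all three agree with the received word, and $S$ the set where exactly two do. Then $|S|\le3t$, and
\[
2|T|+|S|\ge3(n-s-t)-(n-s)\ge2(k+\sigma).
\]
With $d=k-|T|$, this reads $|S|\ge2(d+\sigma)$.

Divide $f_1-f_0$ and $f_2-f_0$ by $\prod_{i\in T}(X-i)^m$. The quotients $u,v$ are distinct, nonzero and of degree less than $md$. At each $i\in S$, one of $u,v,u-v$ vanishes to order at least $m$. If $u$ and $v$ were proportional we would have $|S|<d$, which is false. So $uv'-u'v$ is nonzero. It has degree less than $2md$ and vanishes to order at least $m-1$ on $S$. Hence
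\[
(m-1)|S|<2md\le m|S|-2m\sigma.
\]
This gives $2m\sigma<|S|\le3t$, a contradiction.
\end{proof}

\section{The lower bound}

Let $C\subseteq[q]^n$ be $(s,t,L)$-list-decodable with $|C|\ge q^k$, where $k>L$. Put
\[
b=\lfloor t/L\rfloor,\qquad k'=n-s-(L+1)b,\qquad a=k-L,\qquad\delta=k'-a.
\]
By \eqref{eq:gap} we have $k\le k'\le k+\sigma+L$, so $L\le\delta\le2L(\sigma+1)$.

\subsection{Ingredients}

The first lemma describes the configuration that we search for.

\begin{lemma}\label{lem:complete}
There are no distinct $c_0,\dots,c_L\in C$ and sets $I,A_1,\dots,A_L\subseteq[n]$, with $I$ disjoint from $A=\bigcup_jA_j$, such that
\begin{enumerate}
\item $c_j$ agrees with $c_0$ on $A_j$ for each $j\in[L]$, and $c_1,\dots,c_L$ agree with each other on $I$;
\item $|A|\le k'+b$, and $|A_j|+|I|\le k'+b$ for each $j\in[L]$;
\item $\sum_j|A_j|+(L-1)|I|\ge Lk'$.
\end{enumerate}
\end{lemma}

\begin{proof}
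Suppose there were. Let $y$ equal $c_0$ on $A$ and $c_1$ on $I$. Let it also equal $c_0$ on $k'+b-|A|$ new coordinates, and $c_j$ on $k'+b-|A_j|-|I|$ new coordinates for each $j\in[L]$. There is room for this, because the total number of coordinates used is
\[
(L+1)(k'+b)-\sum_j|A_j|-(L-1)|I|\le k'+(L+1)b=n-s.
\]
Extend $y$ arbitrarily to exactly $n-s$ coordinates and erase the rest. Each of the $L+1$ codewords agrees with $y$ on at least $k'+b=n-s-Lb\ge n-s-t$ coordinates, a contradiction.
\end{proof}

\begin{proposition}\label{pr:count}
If an integer $w$ satisfies $0\le w\le a$ and $L(w+\delta)\le b$, then
\[
\binom aw\binom{n-a-2\delta}{w}\le2L\,q^{2\delta}\binom n\delta .
\]
\end{proposition}

\begin{proof}
Partition $[n]$ into sets $I,T,Y$ with $|I|=2\delta$ and $|T|=a$. Note that $|Y|=n-a-2\delta\ge(L+1)b-\delta\ge w$. Let $\cF$ consist of all sets obtained from $T$ by exchanging $w$ of its elements for $w$ elements of $Y$. Then $|\cF|$ is the left side of the inequality. Each member of $\cF$ has size $a$, and any $L$ members have a union of size at most $a+Lw$.

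Call two distinct codewords \emph{close} if they agree on a set of size $k'$ that contains a member of $\cF$. Any $L$ such sets have a union of size at most $a+Lw+L\delta\le k'+b$. By Lemma~\ref{lem:complete} with the empty set in the role of $I$, each codeword is close to at most $L-1$ others. So $C$ has a subcode $C'$ with no close pair and
\[
|C'|\ge q^k/L\ge2q^a.
\]

For each $A\in\cF$, at most $q^a\le|C'|/2$ words of $C'$ are determined within $C'$ by their restriction to $A$. By averaging, there is a $c_0\in C'$ such that, for at least half of the sets $A\in\cF$, some $f^A\in C'\setminus\{c_0\}$ agrees with $c_0$ on $A$. As $f^A$ is not close to $c_0$, the two agree on fewer than $k'$ coordinates in all. Hence one codeword serves as $f^A$ for at most $\binom{k'}{a}\le\binom n\delta$ sets $A$.

Finally, no $L$ distinct codewords $f^{A_1},\dots,f^{A_L}$ agree on $I$. They would contradict Lemma~\ref{lem:complete}, because $a+2\delta=k'+\delta\le k'+b$ and $La+2(L-1)\delta\ge Lk'$. The last inequality is where we use $L\ge2$. Thus $|\cF|/2\le(L-1)q^{2\delta}\binom n\delta$.
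\end{proof}

\subsection{Proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
We take $c_L$ sufficiently small, and in particular at most $1/(256L^3)$.

\emph{Case 1: $\min(\rho,R)\ge256L^3\eps$.}
Here $\mu n=\min(t,k)$. Put $w=\lfloor\mu n/(8L^2)\rfloor$. Since $\delta\le2L\eps n$ and $\mu\le1/2$, we have
\[
w\ge16\delta,\qquad w\ge\frac{\mu n}{16L^2},\qquad\frac nw\ge64.
\]
Also $w\le a$ and $L(w+\delta)\le t/(4L)\le b$, so Proposition~\ref{pr:count} applies.

Both $a$ and $n-a-2\delta$ are at least $w$, and one of them is at least $n/4$. So the left side in the proposition is at least $(n/4w)^w\ge(n/w)^{2w/3}$. On the right side, $2L\le q^\delta$ and
\[
\binom n\delta\le(3n/\delta)^\delta\le(48n/w)^{w/16}\le(n/w)^{w/8}.
\]
Therefore $q^{3\delta}\ge(n/w)^{w/2}$, and
\[
\log q\ge\frac{w}{6\delta}\log\frac nw\ge\frac{1}{192L^3}\cdot\frac\mu\eps\log\frac1\mu .
\]

\emph{Case 2: $\min(\rho,R)<256L^3\eps$.}
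By the choice of $c_L$, we have $\rho<256L^3\eps$. Thus $\mu=\Theta_L(\eps)$, and we must show that $\log q=\Omega_L(\log(1/\eps))$. We use the Hamming and Plotkin arguments. Put $u=\eps n=\sigma+1$. Then $n-s-k=O_L(u)$, and so $s\ge(L+1)u$ if $c_L$ is small enough. No $L+1$ codewords agree on a common set of $n-s$ coordinates.

Suppose that $k\ge n/2$, and restrict to $n_1=n-s+(L+1)u\le n$ coordinates. Any $L+1$ codewords whose restrictions lie in one ball of radius $u$ would agree on $n-s$ coordinates. So $q^k\binom{n_1}{u}\le Lq^{n_1}$, which gives $(1/2\eps)^u\le Lq^{O_L(u)}$.

Suppose that $k<n/2$. Some $q^{L+1}$ codewords agree on the first $k-L-1$ coordinates. Choose $L+1$ distinct ones among them at random. At each other coordinate, some symbol is shared by at least $q^L\ge2L$ of the $q^{L+1}$ codewords. So the chosen ones all agree there with probability at least $(2q)^{-L-1}$. Taking expectations gives
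\[
\tfrac n2(2q)^{-L-1}\le n-s-k+L+1=O_L(\eps n).
\]

In both situations $\log(1/\eps)\le O_L(\log q)$, since $q\ge2$.
\end{proof}

\section{The upper bound}

\subsection{Ingredients}

We first carry out the cancellation. The lemma is stated for every multiplicity $m$, since we use it again in Section~\ref{sec:explicit}. Put
\[
M=\min\{(L+1)t,\;L(k+\sigma)\}.
\]

\begin{lemma}\label{lem:cancel}
Suppose that $C_m$ is not $(s,t,L)$-list-decodable. Then there are disjoint $S,T\subseteq[n]$, a set $U\subseteq F$ with $0\in U$ and $2\le|U|\le L+1$, and a hypergraph $(E_i)_{i\in S}$ on $U$ such that, with $d=k-|T|$:
\begin{enumerate}
\item $U\subseteq\cL(D)$, where $D=G-m\sum_{i\in T}P_i$ has degree $md+g-1$;
\item the members of $E_i$ are congruent modulo $P_i^m$;
\item the hypergraph is $(d+\sigma)$-weakly-partition-connected;
\item $1\le d+\sigma\le|S|\le M$.
\end{enumerate}
\end{lemma}

\begin{proof}
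Take $L+1$ message functions that form a bad list. For each unerased coordinate $i$, let $E_i$ be the set of those that agree with the received word at $i$. This hypergraph has weight at least
\[
(L+1)(n-s-t)-(n-s)\ge L(k+\sigma).
\]
Discard the edges of size less than $2$. If more than $L(k+\sigma)$ edges remain, keep exactly that many. The weight is still at least $L(k+\sigma)$. By Lemma~\ref{lem:wpc}, the restriction to some $U$ with $|U|\ge2$ is $(k+\sigma)$-weakly-partition-connected. Replace each $E_i$ by $E_i\cap U$.

Let $T$ be the set of kept coordinates with $E_i=U$, and $S$ the set of other kept coordinates. Each $i\in S$ is an error position for some member of the list, so $|S|\le M$. Subtract one member of $U$ from all of them. This gives (1) and (2).

For a partition into $\ell+1$ parts, each edge indexed by $T$ contributes exactly $\ell$, which gives (3). A partition into two parts then gives $|S|\ge d+\sigma$. Finally $\cL(D)\ne0$, so $md+g\ge1$. As $g\le m\sigma$, we get $d+\sigma\ge1$.
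\end{proof}

To cover all lengths and gaps we need curves with a dense sequence of genera. The following standard refinement of Fact~\ref{fact:tower} is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:curves}
Let $r\ge2$ be a power of $2$ and $g\ge0$ an integer. There is a function field over $\F_{r^2}$ of genus at most $g$ with a rational place $P_\infty$ and at least $r(g+1)/4$ other rational places.
\end{lemma}

Now let $F$ have $N$ rational places besides $P_\infty$, and let $(P_1,\dots,P_n)$ be a uniformly random tuple of distinct ones. A \emph{pattern} $\cH$ consists of a set $S\subseteq[n]$, integers $\kappa,\ell$ with $1\le\kappa\le|S|\le M$ and $1\le\ell\le L$, and a $\kappa$-weakly-partition-connected hypergraph $(E_i)_{i\in S}$ on $\{0,\dots,\ell\}$. Its \emph{solution space} is
\[
\cK_\cH=\bigl\{(u_0,\dots,u_\ell)\in\cL((\kappa-1)P_\infty)^{\ell+1}:\ u_0=0,\ u_j(P_i)=u_{j'}(P_i)\text{ whenever }j,j'\in E_i\bigr\}.
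\]
A pattern records neither the erasures nor the common zeros.

\begin{lemma}\label{lem:nullity}
If $N\ge\max(2n,2LM)$, then for every pattern $\cH$ and every $\nu>0$,
\[
\Pr[\dim\cK_\cH\ge\nu]\le2^M(2LM/N)^{\nu/L}.
\]
\end{lemma}

\begin{proof}
Let $V=\cL((\kappa-1)P_\infty)$. In a basis of $V$, the space $\cK_\cH$ is the kernel of a matrix with $\ell\dim V$ columns and at most $L$ rows for each $i\in S$. The entries in those rows are $0$ or, up to sign, values of basis functions at $P_i$. Let $\mathcal X$ be the set of points of the curve over $\overline\F$ other than $P_\infty$. The matrix is defined for every tuple in $\mathcal X^S$.

We first show that it has full column rank for some such tuple, by passing to leading terms as in \cite{BDG24}. Fix a rational place other than $P_\infty$, with local parameter $\pi$. Choose the basis of $V$ to have expansions $\pi^{a_l}+\text{(higher terms)}$ with distinct exponents $a_l$. A nonzero member of $V$ has at most $\kappa-1$ zeros, so $0\le a_l<\kappa$. In the rows of coordinate $i$, replace each basis function by its expansion in a new variable $X_i$. Keeping only the leading monomials $X_i^{a_l}$ gives a subset of the columns of the linear system in Theorem~\ref{thm:generic}. So the monomial matrix has a nonzero minor that uses all its columns. This minor is the homogeneous part of degree $\ell\sum_la_l$ of the corresponding minor of the power series matrix. Hence that minor is a nonzero regular function on $\mathcal X^S$, and it is nonzero at some tuple.

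Now reveal the places $P_i$, $i\in S$, one at a time. Let $\nu_j$ be the least nullity of the matrix when the first $j$ places are as revealed and the others range over $\mathcal X$, with repetitions allowed. Then $\nu_0=0$ and $\nu_{|S|}=\dim\cK_\cH$.

Condition on the first $j$ places. Fix a completion attaining $\nu_j$, and a nonzero minor of the largest size for that completion. Changing the next point changes at most $L$ rows, so $\nu_{j+1}\le\nu_j+L$. As a function of the next point alone, the minor is nonzero, has no pole outside $P_\infty$, and has pole order at most $L(\kappa-1)$. So it has at most $LM$ zeros. The next place is uniform on at least $N/2$ places, and $\nu_{j+1}=\nu_j$ unless it is one of these zeros. Thus each step is an increase with conditional probability at most $2LM/N$.

Reaching $\nu$ takes at least $\nu/L$ increases. A union bound over the set of steps at which they occur finishes the proof.
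\end{proof}

\subsection{Proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $m=1$ and $g=\lfloor\sigma/4\rfloor$. Let $r$ be the least power of $2$ that is at least $(1/\mu)^{\Gamma\mu/\eps}$, where $\Gamma$ is large in terms of $L$. Lemma~\ref{lem:curves} gives a function field over $\F_{r^2}$ with $N\ge r\eps n/16$. Since $\eps\le\mu\le1/2$, we have
\begin{equation}\label{eq:absorb}
\frac1\eps=\frac\mu\eps\cdot\frac1\mu\le(1/\mu)^{2\mu/\eps}.
\end{equation}
Also $M\le2L\mu n$. So $N\ge\max(2n,2LM)$ for large $\Gamma$. Choose the places at random as above.

Suppose that $C_1$ is not $(s,t,L)$-list-decodable. Lemma~\ref{lem:cancel} gives functions $U=\{0=u_0,\dots,u_\ell\}\subseteq\cL(D)$ and a pattern $\cH$ with $\kappa=d+\sigma$. The divisor $(\kappa-1)P_\infty-D$ has degree $\sigma-g$, so its Riemann--Roch space has dimension at least $\sigma-2g+1\ge\eps n/2$. Every $z$ in this space is regular at $P_i$ for $i\in S$, because $S$ and $T$ are disjoint. Moreover $zu_j\in\cL((\kappa-1)P_\infty)$. So $z\mapsto(zu_0,\dots,zu_\ell)$ is an injective linear map into $\cK_\cH$, and
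\[
\dim\cK_\cH\ge\eps n/2.
\]

The number of sets $S$ is at most $\sum_{j\le M}\binom nj\le\mu^{-M}(1+\mu)^n$. Each supports at most $LM\,2^{(L+1)M}$ patterns. So there are at most $(1/\mu)^{O_L(\mu n)}$ patterns. By Lemma~\ref{lem:nullity}, the code fails with probability at most
\[
(1/\mu)^{O_L(\mu n)}\left(\frac{64L^2\mu}{r\eps}\right)^{\eps n/(2L)}.
\]
By \eqref{eq:absorb} this is less than $1$ for large $\Gamma$. The alphabet size is $r^2=(1/\mu)^{O_L(\mu/\eps)}$.
\end{proof}

\section{Explicit codes and efficient decoding}\label{sec:explicit}

Let $p$ be the characteristic of $\F$. In this section we assume
\begin{equation}\label{eq:cond}
m\ge2L,\qquad p\ge Lm^2,\qquad m\sigma>3L\bigl((L+1)t+g\bigr).
\end{equation}

\subsection{The list size}

We recall the standard properties of Wronskians on a curve (see, e.g., \cite{SV86}). For a separating element $x\in F$, let
\[
W_x(u_1,\dots,u_\ell)=\det\bigl(d^{\,a-1}u_b/dx^{a-1}\bigr)_{a,b\in[\ell]}.
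\]
The kernel of $d/dx$ is the subfield $F^p$ of $p$-th powers. So $W_x$ is alternating and $F^p$-multilinear, and it is nonzero exactly when its arguments are linearly independent over $F^p$. The same criterion holds with any nonzero multiple of $d/dx$ in place of $d/dx$.

Multiplying all arguments by $\phi\in F$ multiplies $W_x$ by $\phi^\ell$. For a local parameter $\pi$ at any place, $W_\pi=(dx/d\pi)^{\binom\ell2}W_x$. It follows that if $u_1,\dots,u_\ell\in\cL(D)$, then
\begin{equation}\label{eq:wr}
W_x(u_1,\dots,u_\ell)\in\cL(D'),\qquad\text{where }D'=\ell D+\tbinom\ell2\dv(dx).
\end{equation}
If $W_x\ne0$ and $P$ is outside the support of $D$, with local parameter $\pi$, then the coefficient of $P$ in the effective divisor $\dv(W_x)+D'$ is $v_P(W_\pi)$.

\begin{proposition}\label{pr:list}
Under \eqref{eq:cond}, the code $C_m$ is $(s,t,L)$-list-decodable for every choice of the function field and the places.
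\end{proposition}

\begin{proof}
Suppose not, and apply Lemma~\ref{lem:cancel}. Let $u_1,\dots,u_\ell\in U$ be a basis of the $F^p$-span of $U$, so that $1\le\ell\le L$. Let $W\ne0$ be their Wronskian. The divisor in \eqref{eq:wr} satisfies
\[
0\le\deg D'\le\ell(md+g-1)+\ell(\ell-1)(g-1)\le\ell(md+Lg).
\]
Partition $U$ into $\Pi_0=\{0\}$ and $\Pi_1,\dots,\Pi_\ell$, where $\Pi_b$ consists of the members in the $F^p$-span of $u_1,\dots,u_b$ but not in that of $u_1,\dots,u_{b-1}$. For $i\in S$, let $j_i$ be one less than the number of parts that meet $E_i$, or $0$ if $E_i$ is empty. Then $j_i\le L$ and
\begin{equation}\label{eq:parts}
\sum_{i\in S}j_i\ge\ell(d+\sigma).
\end{equation}

For $b\ge1$ and $u\in\Pi_b$, let $\lambda_u\in F^p\setminus\{0\}$ be the coefficient of $u_b$ in $u$. Replacing $u_b$ by $u$ multiplies $W$ by $\lambda_u$. By \eqref{eq:wr}, $\lambda_u$ is a quotient of two members of $\cL(D')$, so it has at most $\deg D'$ zeros counted with multiplicity. It is a $p$-th power, so it vanishes at no more than $\deg D'/p$ places. Call $i\in S$ \emph{exceptional} if some $\lambda_u$ vanishes at $P_i$. There are at most $L\deg D'/p$ exceptional coordinates.

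Let $i\in S$ be nonexceptional with $j=j_i\ge1$. Choose $f_0,\dots,f_j\in E_i$ from parts with indices $b_0<\dots<b_j$. For each $a\in[j]$, replace $u_{b_a}$ by $f_a-f_0$. This change of basis is triangular over $F^p$ and multiplies the Wronskian by $\prod_{a\in[j]}\lambda_{f_a}$, whose valuation at $P_i$ is at most $0$. All the new functions are regular at $P_i$, and $j$ of them vanish there to order at least $m$. So their Wronskian with respect to a local parameter vanishes to order at least $j(m-L)$. The same is then true of the old Wronskian. Hence the coefficient of $P_i$ in $\dv(W)+D'$ is at least $j_i(m-L)$.

Summing over both kinds of coordinates and using \eqref{eq:parts}, we get
\[
\ell(d+\sigma)\le\deg D'\left(\frac1{m-L}+\frac{L^2}{p}\right)\le\ell(md+Lg)\left(\frac1{m-L}+\frac{L^2}{p}\right).
\]
Since $d\le(L+1)t$, the first two conditions in \eqref{eq:cond} give
\[
\sigma\le\frac{L(d+g)}{m-L}+\frac{L^2(md+Lg)}{p}\le\frac{3L\bigl((L+1)t+g\bigr)}{m}.
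\]
This contradicts the third condition.
\end{proof}

\subsection{The decoder}

Take $F=F_j$ from Fact~\ref{fact:tower} and $g=r^{j+1}$. Let $P_\infty$ be the pole of $x_0$, and let $P_1,\dots,P_n$ be all the places above the split places in that fact. Thus $n=(r-1)g$. Put
\[
\partial=(x_0^r+x_0)^2\,\frac{d}{dx_0}.
\]
By Fact~\ref{fact:tower}(3), at each place other than $P_\infty$ the factor $(x_0^r+x_0)^2$ vanishes to at least the order of $dx_0$. So $\partial$ preserves regularity at these places. At $P_i$ it raises pole orders by at most one. At $P_\infty$ the factor has valuation $-2g$ and $dx_0$ has valuation $-2$, so $\partial$ lowers valuations there by at most $2g$.

\begin{lemma}\label{lem:ode}
Assume \eqref{eq:cond}, and let $y$ be a received word on a set $Z$ of $n-s$ coordinates. There are $z,B,A_0,\dots,A_{L-1}\in F$, with $z\ne0$ and not all $A_l$ zero, such that every $f\in\cL(G)$ whose encoding differs from $y$ in at most $t$ coordinates of $Z$ satisfies
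\begin{equation}\label{eq:ode}
\cD f:=\sum_{l=0}^{L-1}A_l\,\partial^l(zf)=B.
\end{equation}
\end{lemma}

\begin{proof}
Write $P_Z=\sum_{i\in Z}P_i$, and represent each symbol $y_i$ by a function regular at $P_i$. Choose a nonzero
\[
z\in\cL\bigl(mP_Z-(m|Z|-g)P_\infty\bigr).
\]
This is possible because the divisor has degree $g$. Put $\tau=(m+L)t$ and $\Delta=g+\lceil(\tau+g+1)/L\rceil$. We look for
\[
A_0,\dots,A_{L-1}\in\cL(\Delta P_\infty),\qquad B\in\cL\bigl((m+L)P_Z-(\tau+1)P_\infty\bigr)
\]
such that $\cD y_i-B$ is regular at $P_i$ for each $i\in Z$. That function has pole order at most $m+L$ at $P_i$, so there are $(m+L)|Z|$ homogeneous $\F$-linear conditions. The number of unknowns is at least
\[
L(\Delta+1-g)+(m+L)|Z|-\tau-g>(m+L)|Z|.
\]
So there is a nonzero solution. If every $A_l$ were zero, then $B$ would have no poles and a zero at $P_\infty$, forcing $B=0$. Hence some $A_l$ is nonzero.

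Let $f$ be as in the statement. If $f\equiv y_i\bmod P_i^m$, then $z(f-y_i)$ is regular at $P_i$. So are $\cD(f-y_i)$ and $\cD f-B$. Thus, away from $P_\infty$, the function $\cD f-B$ has poles only at the error positions, of total order at most $\tau$.

At $P_\infty$ we have $v_{P_\infty}(zf)>m(|Z|-k)-2g$. Using $|Z|-k\ge\sigma+\frac{L+1}{L}t$, the bound $\Delta\le\tau/L+2g+1$, and \eqref{eq:cond}, we get
\[
v_{P_\infty}(\cD f)>m(|Z|-k)-2Lg-\Delta\ge\tau+m\sigma-(L+1)t-(2L+2)g-1\ge\tau.
\]
Also $v_{P_\infty}(B)>\tau$. So $\cD f-B$ has more zeros than poles, and must be zero.
\end{proof}

Equation~\eqref{eq:ode} may have exponentially many solutions in $\cL(G)$. We cut them down by passing to a subcode. Identify $\F^{Kp}$ with $\F[\pi]/(\pi^{Kp})$. A \emph{block-triangular-Toeplitz (BTT) subspace of rank $L$} is the span of the elements $\pi^{ap}b_l$, for $0\le a<K$ and $l\in[L]$, where $b_1,\dots,b_L$ are linearly independent modulo $\pi^p$.

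\begin{theorem}[{\cite[Theorem 2.5]{GR22}}]\label{thm:btt}
There is an absolute integer constant $c$ such that the following holds. If $L<\zeta p/24$ and $|\F|\ge p^c$, then there is a subspace $H\subseteq\F^{Kp}$ of codimension at most $\zeta Kp$ that meets every BTT subspace of rank $L$ in dimension at most $\mathrm{poly}(L/\zeta)$. A basis of $H$ can be found deterministically in time $\mathrm{poly}(|\F|,K,p)$.
\end{theorem}

\subsection{Proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
\emph{Parameters.}
Let $m=\lceil30L^2(1+\rho/\eps)\rceil$. Let $p$ be the least prime that is at least $Lm^2+100L/\eps$, and let $r=p^c$. Then $p=\mathrm{poly}(L/\eps)$, so the alphabet size $r^{2m}$ is as claimed. Use the tower as above, with $n=(r-1)g$ large. Then $g\le\eps n$. Put
\[
k=\lceil(R+\eps/2)n\rceil,\qquad s=\lfloor\eta n\rfloor,\qquad t=\lfloor\rho n\rfloor.
\]
For large $n$ we have $\sigma\ge\eps n/3$, so
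\[
m\sigma\ge10L^2(\rho+\eps)n>3L\bigl((L+1)t+g\bigr).
\]
Thus \eqref{eq:cond} holds. By Proposition~\ref{pr:list}, $C_m$ and all its subcodes are $(s,t,L)$-list-decodable.

\emph{The subcode.}
Let $\pi=x_0-x_0(P_1)$, which is a local parameter at $P_1$, and let $K=\lceil(mk+g)/p\rceil$. As $Kp>\deg G$, expansion modulo $\pi^{Kp}$ embeds $\cL(G)$ in $\F^{Kp}$. Take $H$ from Theorem~\ref{thm:btt} with $\zeta=\eps/4$, and keep the messages whose expansions lie in $H$. For large $n$ we have $Kp\le2mn$. So the kept messages form a space of dimension at least $mk-\eps mn/2\ge Rmn$, and the rate is at least $R$.

\emph{Decoding.}
Compute equation \eqref{eq:ode}. By the Wronskian criterion, the solutions of $\cD f=0$ in $F$ form an $F^p$-space of dimension less than $L$. Since $F^p\subseteq\F((\pi^p))$, they lie in an $L$-dimensional $\F((\pi^p))$-subspace of $\F((\pi))$. The intersection of that subspace with $\F[[\pi]]$ is a saturated $\F[[\pi^p]]$-submodule of rank $L$, and hence a direct summand. So it has a basis that is linearly independent modulo $\pi^p$, and its image modulo $\pi^{Kp}$ is a BTT subspace of rank $L$.

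Consequently the kept messages that satisfy \eqref{eq:ode}, if there are any, form an affine $\F$-space of dimension at most $\mathrm{poly}(L/\eps)$. Its size is bounded independently of $n$. The decoder enumerates it and outputs the codewords within distance $t$ of $y$.

\emph{Running time.}
In this tower, bases of the spaces $\cL(aP_\infty)$ can be computed in time $\mathrm{poly}(n,a)$ \cite{SAKSD01}. Their expansions at the unramified places $P_i$, to polynomial precision, are obtained by Hensel lifting. The function $(x_0^{r^2}-x_0)/(x_0^r+x_0)$ has divisor $\sum_iP_i-nP_\infty$. Multiplying by its $(m+L)$-th power turns each Riemann--Roch space used above into a subspace of some $\cL(aP_\infty)$, with $a=O(n)$, defined by vanishing conditions at the $P_i$. So $z$, $B$ and the $A_l$ are found by linear algebra over $\F$. For every $f\in\cL(G)$ the function $\cD f-B$ has $O(n)$ poles. Hence \eqref{eq:ode} is equivalent to a linear system on $O(n)$ coefficients of the expansion at $P_1$. All steps take deterministic polynomial time.
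\end{proof}

\section{Concluding Remarks}

Lemma~\ref{lem:cancel} uses only that the $L+1$ codewords have at most $(L+1)t$ errors in total. So the list-size guarantees of both constructions also hold for the average radius, and Theorem~\ref{thm:main} is true for that notion as well.

We have not determined the constants in Theorem~\ref{thm:main}. In particular, we do not settle the question in \cite{AGL24} of a lower bound for general codes that is independent of $L$. For fixed $L$ and $R$, the exponent in Theorem~\ref{thm:explicit} exceeds the optimal one by a factor of order $\log(1/\eps)/\log(1/\mu)$.

\begin{question}
Are there explicit, efficiently decodable codes with the alphabet size of Theorem~\ref{thm:main} throughout the range $\eps^{o(1)}\le\rho\le o(1)$?
\end{question}

\appendix
\section{Deferred Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:curves}]
If $g<r$, take the rational function field. It has $r^2\ge r(g+1)$ rational places besides $P_\infty$.

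Otherwise let $h$ be the largest power of $2$ with $rh\le g$, so that $2rh\ge g+1$. Each step of the tower in Fact~\ref{fact:tower} is abelian of degree a power of $2$, and so can be refined into quadratic steps. Hence there is a field $F$ with $F_0\subseteq F\subseteq F_j$ for some $j$ and $[F:F_0]=h$. By the Hurwitz formula,
\[
\mathrm{genus}(F)-1\le\frac{h}{r^j}\bigl(\mathrm{genus}(F_j)-1\bigr)<rh,
\]
so $F$ has genus at most $g$. The pole of $x_0$ is totally ramified in $F$ and gives $P_\infty$. The split places give $(r^2-r)h\ge(r-1)(g+1)/2\ge r(g+1)/4$ further rational places.
\end{proof}

\end{document}
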